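# The worst-case complexity of Riemannian trust regions for the Max-Cut semidefinite program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Riemannian trust-region method (RTR) applied to the Burer–Monteiro factorization of the Max-Cut semidefinite program of size $n$. For factors with more than $n$ columns, general complexity theory guarantees an optimality gap $\delta$ after a number of iterations proportional to $1/\delta^3$. We determine the true worst case. With a normalized cost matrix, RTR needs $\mathcal O(n^2/\delta)$ iterations from any initial point. This is sharp in both $n$ and $\delta$, for $\delta$ ranging from polynomially to exponentially small in $n$, even if all subproblems are solved exactly. For fixed large $n$ and exact steps, the worst case is instead $\Theta(1/\sqrt\delta)$. The $1/\delta$ rate also holds for low-rank factors, under either of two standard conditions on the rank.

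## 1 Introduction

The Max-Cut semidefinite program with symmetric cost matrix $C$ is

$$f^*=\min_{X\in\mathbb R^{n\times n}}\ \langle C,X\rangle\quad\text{subject to}\quad \operatorname{diag}(X)=\mathbf 1,\ X\succeq0. \tag{SDP}$$

Following Burer and Monteiro (2003), one substitutes $X=YY^\top$ and solves

$$\min_{Y\in\mathcal M}\ f(Y)=\langle Y,CY\rangle,\qquad \mathcal M=\{Y\in\mathbb R^{n\times p}:\text{all rows have unit norm}\}. \tag{P}$$

RTR (Absil et al., 2007) is a standard solver for (P). It is invariant under scaling of $C$, so we assume $\|C\|_1\le1$, where $\|C\|_1$ is the largest absolute row sum. For $0<\delta\le n$, let $N(\delta)$ be the index of the first iterate with $f(Y_k)-f^*\le\delta$.

Boumal, Absil and Cartis (2019) use (P) with $p=n+1$ to illustrate their global rates for RTR. In our normalization, they obtain $N(\delta)=\mathcal O(n^4/\delta^3)$. They observe that this is far from practice, where RTR often beats interior point methods. The examples showing that their exponent 3 is sharp for general cost functions are not semidefinite programs.

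This raises a question: *how many iterations does RTR really need on (P)?* In particular, might it share the $\log(1/\delta)$ dependence of interior point methods? We answer with matching upper and lower bounds.

### Main results

**About the upper bound** (See Theorem 2.) If $p>n$, then $N(\delta)=\mathcal O(n^2/\delta)$ for all $C$ and all initial points. It suffices to take the better of a Cauchy step and an eigenstep. The reason is that, on (P), the cubic part of the model error is controlled by the model decrease, so that the quadratic model behaves as if its error were quartic.

**About sharpness** (See Theorem 6 and Corollary 7.) For large $n$ and $2^{-n/2000}\le\delta\le n^{-c'}$, with $c'$ an absolute constant, there are instances on which RTR with exact steps needs $\Omega(n^2/\delta)$ iterations. Thus, no bound polynomial in $n$ and $\log(1/\delta)$ holds.

**About fixed size** (See Theorems 5 and 6.) For fixed $p>n$, with $n$ large enough, the worst case for exact steps is $\Theta(1/\sqrt\delta)$ as $\delta\to0$. The hidden constant is necessarily at least exponential in $n$.

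**About low rank** (See Lemma 1 and Theorem 2.) The bound $\mathcal O(n^2/\delta)$ also holds if $p\ge2+4n/\delta$. If $p(p+1)/2>n$, it holds for almost all $C$, up to an additive term which depends on $C$ and is logarithmic in $1/\delta$.

### Related work

The closest result is due to Mei et al. (2017, Thm. 2). Their variant of RTR with prescribed step sizes reaches a gap $\delta+\mathcal O(n/p)$ in $\mathcal O(n^3/\delta^2)$ iterations, with a refinement when $\|C\|_2\ll\|C\|_1$. Erdogdu et al. (2018) obtain the same order for block-coordinate steps combined with eigensteps. For $\delta=\varepsilon n$ and $p$ of order $1/\varepsilon$, we improve these counts from $n/\varepsilon^2$ to $n/\varepsilon$, with a larger constant in the rank. We know of no earlier matching lower bound.

Boumal et al. (2016) show that second-order critical points of (P) are generically optimal if $p(p+1)/2>n$. Genericity cannot be dropped (O'Carroll et al., 2022). Pumir et al. (2018) and Cifuentes and Moitra (2019) give smoothed versions for approximate critical points. Our Lemma 1 adapts arguments of Boumal et al. (2016), Mei et al. and Pumir et al. What is new is their use to control the model error.

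Several other ideas have precedents. For convex functions, Nesterov (2021) bounds third derivatives by second and fourth derivatives. The recursion behind Theorem 2 is that of Frank–Wolfe methods (Hazan, 2008). Theorem 5 uses the curve of smallest gradients, as in D'Acunto and Kurdyka (2006). The long valley in Section 4 is inspired by Nesterov's Chebyshev–Rosenbrock function, analyzed by Jarre (2013). Here, such a valley must be realized inside (P), where negative curvature offers a way out at every suboptimal point when $p>n$.

## 2 Riemannian trust regions for (P)

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. A matrix $\eta$ is tangent at $Y$ if each of its rows is orthogonal to the corresponding row of $Y$. Define

$$\lambda=\operatorname{diag}(CYY^\top),\qquad S=C-\operatorname{Diag}(\lambda),\qquad G=SY.$$

Then $\|S\|_2\le2$, the Riemannian gradient is $2G$, and the Riemannian Hessian has quadratic form $2\langle\eta,S\eta\rangle$. The decrease predicted by the quadratic model is

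$$P(\eta)=-2\langle G,\eta\rangle-\langle\eta,S\eta\rangle .$$

We use two measures of negative curvature:

$$\sigma=\max(0,-\lambda_{\min}(S)),\qquad \nu=\max\{-\langle\eta,S\eta\rangle:\eta\text{ tangent},\ \|\eta\|\le1\}.$$

Every $X$ feasible for (SDP) satisfies

$$\langle C,X\rangle-f(Y)=\langle S,X\rangle,\qquad\text{hence}\qquad f(Y)-f^*\le n\sigma\le 2n. \tag{1}$$

The retraction $\operatorname{Retr}_Y(\eta)$ normalizes the rows of $Y+\eta$. It satisfies

$$\|\operatorname{Retr}_Y(\eta)-Y-\eta\|\le\tfrac12\|\eta\|^2. \tag{2}$$

The upper bounds use only (2), so they also hold for the exponential map.

**Algorithm 1 (RTR).** Given $0<\rho'<1/4$, $1\le\Delta_0\le n$, $\bar\Delta\ge\Delta_0$ and $Y_0\in\mathcal M$, repeat for $k=0,1,\ldots$

1. Choose a tangent $\eta_k$ at $Y_k$ which approximately maximizes $P$ subject to $\|\eta_k\|\le\Delta_k$.
2. Compute $\rho_k=\big(f(Y_k)-f(\operatorname{Retr}_{Y_k}(\eta_k))\big)/P(\eta_k)$.
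3. Set $\Delta_{k+1}=\Delta_k/4$ if $\rho_k<1/4$. Set $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$ if $\rho_k>3/4$ and $\|\eta_k\|=\Delta_k$. Otherwise, keep the radius.
4. Set $Y_{k+1}=\operatorname{Retr}_{Y_k}(\eta_k)$ if $\rho_k>\rho'$ (a *successful* iteration), and $Y_{k+1}=Y_k$ otherwise.

A step is *exact* if it is a global maximizer in line 1. Constants in the upper bounds may depend on $\rho'$.

### 2.1 Assumptions about the steps

**A1 (Sufficient model decrease).** Each step $\eta$, with radius $\Delta$, satisfies

$$2P(\eta)\ge\max\big(\|G\|\min(\Delta,\|G\|/2),\ \nu\Delta^2\big)\qquad\text{and}\qquad\langle\eta,S\eta\rangle\le P(\eta).$$

The first condition asks for the Cauchy decrease and the eigenstep decrease at every iteration, whereas Boumal et al. (2019) ask for one at a time. The second says that $t\mapsto P(t\eta)$ has nonnegative derivative at $t=1$.

Exact steps satisfy A1. So does the better of the Cauchy step and a step of length $\Delta$ with $\langle G,\eta\rangle\le0$ and $\langle\eta,S\eta\rangle\le-\nu\Delta^2/2$.

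### 2.2 Assumptions about the rank

**A2 (Sufficient rank).** There exists $K\ge1$ such that, whenever $f(Y)-f^*>\delta$,

$$\sigma\le4\nu+K\|G\|^2. \tag{3}$$

**Lemma 1.** *A2 holds in each of the following cases.*

1. *If $p>n$, it holds with $K=1$. In fact, $\sigma=\nu$ everywhere.*
2. *If $p\ge2+4n/\delta$, it holds with $K=1$.*
3. *If $p\le n$ and the $p$th smallest singular value of $S$ is at least $\kappa>0$ on all of $\mathcal M$, it holds with $K=\max(1,6/\kappa^2)$. If $p(p+1)/2>n$, such a $\kappa$ exists for almost all $C$.*

The proof is in Appendix A.

## 3 Upper bounds

### 3.1 A bound polynomial in the size

**Theorem 2.** *Under A1 and A2, for any initial point,*

$$N(\delta)=\mathcal O\Big(\frac{n^2}{\delta}+nK\log\frac{2n}{\delta}\Big).$$

*In particular, $N(\delta)=\mathcal O(n^2/\delta)$ if $p\ge\min(n+1,\,2+4n/\delta)$.*

The general theory guarantees success for radii of order $\sigma$. The key step is to show that radii of order $\sqrt\sigma$ already succeed.

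**Lemma 3.** *Assume A1, and that the current iterate satisfies (3) and $\sigma>0$. Then*

$$P(\eta)\ge\frac{\sigma}{12}\min(\Delta^2,1/K). \tag{4}$$

*If moreover $\Delta^2\le\min(10^{-5}\sigma,1/K)$, then $\rho>3/4$.*

*Proof.* Write $P=P(\eta)$. If $\|G\|\le2\Delta$, then A1 gives $\|G\|^2\le4P$, and (3) gives $\sigma\Delta^2\le(8+4K\Delta^2)P$. If $\|G\|>2\Delta$, then $2P\ge\|G\|\Delta\ge\sigma\Delta^2$. In both cases, (4) holds and

$$\|G\|\le2\sqrt P+2P/\Delta .$$

Now let $\Delta$ be as stated, so that $\sigma\Delta^2\le12P$. The spectrum of $S$ lies in $[-\sigma,2]$, hence $S^2\preceq(2-\sigma)S+2\sigma I$. By the second part of A1,

$$\|S\eta\|^2\le2P+2\sigma\Delta^2\le26P .$$

Write $Y^+=\operatorname{Retr}_Y(\eta)=Y+\eta+E$. By (1) and $\langle Y,SY\rangle=0$,

$$f(Y^+)-f(Y)=\langle Y^+,SY^+\rangle=-P+2\langle E,G+S\eta\rangle+\langle E,SE\rangle .$$

Divide by $P$ and use $\|E\|\le\Delta^2/2$:

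$$|\rho-1|\le2\Delta+(2+\sqrt{26})\sqrt{\Delta^4/P}+\tfrac12\,\Delta^4/P .$$

Here $\Delta^4/P\le12\Delta^2/\sigma\le1.2\cdot10^{-4}$ and $\Delta^2\le2\cdot10^{-5}$. The right-hand side is therefore less than $1/4$. ∎

*Proof of Theorem 2.* For $k<N(\delta)$, let $\delta_k=f(Y_k)-f^*$ and $r_k^2=\min(10^{-5}\delta_k/n,1/K)$. By (1) and Lemma 3, the radius can only decrease when $\Delta_k>r_k$. Since $r_k$ is nonincreasing and $\Delta_0\ge r_0$, induction gives

$$\Delta_k\ge r_k/4. \tag{5}$$

By (1) and (4), each successful iteration satisfies

$$\delta_k-\delta_{k+1}\ge\frac{\rho'}{192}\min\Big(10^{-5}\frac{\delta_k^2}{n^2},\ \frac{\delta_k}{nK}\Big).$$

When the first term is the minimum, $1/\delta_k$ increases by $\Omega(1/n^2)$. This happens $\mathcal O(n^2/\delta)$ times. Otherwise, $\log\delta_k$ decreases by $\Omega(1/(nK))$, which happens $\mathcal O(nK\log(2n/\delta))$ times.

Finally, after $s$ successful and $u$ unsuccessful iterations, the radius is at most $2^s4^{-u}\Delta_0$. With (5), this gives

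$$u\le s/2+\mathcal O\big(\log(2n^2K/\delta)\big), \tag{6}$$

which concludes the proof. ∎

**Remark 4.** For $p>n$, the stopping test $\sigma\le\delta/n$ used by Boumal et al. (2019) also triggers within $\mathcal O(n^2/\delta)$ iterations. Until it does, Lemma 3 gives $\Delta_k^2=\Omega(\delta/n)$, so each successful iteration gains $\Omega(\delta^2/n^2)$. After iteration $N(\delta)$, at most $\delta$ remains to be gained. Unsuccessful iterations are counted as in (6).

### 3.2 A faster rate for fixed size

**Theorem 5.** *Let $p>n$. With exact steps, $N(\delta)\le c(n,p)/\sqrt\delta$, where $c(n,p)$ is independent of $C$ and $Y_0$.*

*Proof.* Let $r=\frac14\sqrt{10^{-5}\delta/n}$. By (5), $\Delta_k\ge r$ for $k<N(\delta)$. Let $\Phi_k$ be the largest model decrease at $Y_k$ within radius $r$. Since $\sigma=\nu$, we have $\Phi_k\ge\sigma r^2\ge\delta r^2/n\ge r^4$. A successful iteration gains at least $\rho'\Phi_k$.

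We first find a point near $Y_k$ with a small gradient. Let $Y_k+V\in\mathcal M$ with $\|V\|\le r$, and split $V=\eta+E$ into tangent and normal parts. The constraints give $\|E\|\le r^2/2$. With $A=S+\sigma I\succeq0$, we have $\langle V,AV\rangle\ge\frac12\langle\eta,A\eta\rangle-\langle E,AE\rangle$. Thus,

$$f(Y_k+V)-f(Y_k)=2\langle G,\eta\rangle+\langle V,SV\rangle\ge-2P(\eta/2)-r^4-\sigma r^2\ge-4\Phi_k .$$

Consequently, the minimum of $f(Y)+5\Phi_k\|Y-Y_k\|^2/r^2$ over this ball in $\mathcal M$ is attained at an interior point $Y_k'$. It satisfies

$$0\le f(Y_k)-f(Y_k')\le4\Phi_k,\qquad\|\operatorname{grad}f(Y_k')\|\le10\Phi_k/r. \tag{7}$$

Next, for $t\in f(\mathcal M)$, let $g(t)$ be the smallest gradient norm on $\{f=t\}$. Choose a point $\theta(t)$ attaining it, semialgebraically in $(C,t)$. By the $C^1$ monotonicity theorem, $f(\mathcal M)$ splits into at most $B$ points and $B$ open intervals on which $g$ and all entries of $\theta$ are $C^1$ and monotone. By uniform finiteness in semialgebraic families, $B$ depends only on $n$ and $p$. (See van den Dries, 1998, for these three facts.)

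On each interval, differentiating $f(\theta(t))=t$ gives $1\le g(t)\|\theta'(t)\|$. The entries of $\theta$ lie in $[-1,1]$, so

$$\int_{f(\mathcal M)}\frac{\mathrm dt}{g(t)}\le2npB .$$

For $j\in\mathbb Z$, the set $I_j=\{t:g(t)\le20\cdot2^j/r\}$ is a union of at most $2B$ intervals. Summing a geometric series under the integral shows $\sum_j2^{-j}|I_j|\le80npB/r$.

Consider the successful iterations with $2^j\le\Phi_k<2^{j+1}$. By (7), their values $f(Y_k)$ lie in $I_j+[0,2^{j+3}]$, and they are at least $\rho'2^j$ apart. Hence there are $\mathcal O(2^{-j}|I_j|+B)$ of them. Since $\delta r^2/n\le\Phi_k\le2n/\rho'$, only $\mathcal O(\log(2n^2/\delta))$ values of $j$ occur. Sum over these and apply (6). ∎

## 4 A matching lower bound

**Theorem 6.** *There exist absolute constants $c,c',n_0>0$ with the following property. Let $n\ge n_0$, $p\ge3$ and $0<\delta\le n^{-c'}$, and fix any parameters $\rho',\Delta_0,\bar\Delta$ in Algorithm 1. Then there exist $C$ with $\|C\|_1\le1$ and $Y_0\in\mathcal M$ such that, with exact steps,*

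$$N(\delta)\ge c\,\min\Big(\frac{n^2}{\delta},\ 2^{n/3000}\sqrt{\frac n\delta}\Big).$$

Combining this with Theorems 2 and 5 answers the question of the introduction.

**Corollary 7.** *Let $p>n$, with $n$ large enough. With exact steps, the supremum of $N(\delta)$ over $C$ and $Y_0$ is $\Theta(n^2/\delta)$ for $2^{-n/2000}\le\delta\le n^{-c'}$. For fixed $n$ and $p$, it is $\Theta(1/\sqrt\delta)$ as $\delta\to0$.*

To prove Theorem 6, we build a long, curved valley with a gentle slope. Its curvature locks the radius into a cycle of three small values. At these radii, following the slope is better for the model than using negative curvature, so the exact step stays in the valley.

We identify exact steps with a standard observation:

$(\ast)$ If $\mu>0$ and some maximizer of $P(\eta)-\mu\|\eta\|^2$ on the tangent space has norm $\Delta$, then the exact steps for radius $\Delta$ are precisely the maximizers of norm $\Delta$.

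Indeed, $P(\eta)\le P(\eta)+\mu(\Delta^2-\|\eta\|^2)$ in the trust region, with equality only on its boundary.

### 4.1 Quadratic forms on products of spheres

We first show that (P) can simulate any quadratic form

$$F(y)=\sum_{i,i'}y_i^\top F_{ii'}y_{i'},\qquad F_{i'i}=F_{ii'}^\top\in\mathbb R^{3\times3},$$

in unit vectors $y_i\in\mathbb R^3$. Give vector $i$ a weight $w_i$, a positive multiple of 48, and let $\|\eta\|_w^2=\sum_iw_i\|\eta_i\|^2$.

Let $\Gamma$ be the group of the 48 signed permutation matrices of size 3. For a family $\omega=(\omega_i)$ in $\mathbb R^3$, let $\iota\omega$ be the matrix with $w_i/48$ copies of the row $(g\omega_i)^\top$ for each $i$ and each $g\in\Gamma$, padded with zeros to $p$ columns. Then $\|\iota\omega\|=\|\omega\|_w$, and $\iota$ commutes with normalization.

Define $C_F$ by giving the entry $3\operatorname{Tr}(gF_{ii'}g'^\top)/(w_iw_{i'})$ to each pair of rows of types $(i,g)$ and $(i',g')$.

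**Lemma 8.** *We have $\|C_F\|_1\le9\max_i\sum_{i'}\|F_{ii'}\|_2/w_i$, and $C_F\succeq0$ if $F$ is a sum of squares. For the cost matrix $C_F$ at $Y=\iota y$, we have $f(Y)=F(y)$. The entries of $\lambda$ on rows of type $(i,g)$ equal*

$$\lambda_i=\frac{\langle y_i,\nabla_iF(y)\rangle}{2w_i},\qquad\text{and}\qquad P(\iota\eta)=F(y)-F(y+\eta)+\sum_iw_i\lambda_i\|\eta_i\|^2. \tag{8}$$

*If $S+\mu I\succ0$, the unique maximizer of $P-\mu\|\cdot\|^2$ has the form $\iota\eta$.*

*Proof.* The norm bound is immediate. If $F_{ii'}=a_ia_{i'}^\top$, the trace equals $\langle ga_i,g'a_{i'}\rangle$, so $C_F$ is a Gram matrix. Sums of squares follow by linearity.

Since $\sum_{g\in\Gamma}g_{ab}g_{cd}$ is 16 if $(a,b)=(c,d)$ and zero otherwise,

$$C_F\,\iota\omega=\iota\omega',\qquad\text{where}\quad\omega_i'=\frac1{w_i}\sum_{i'}F_{ii'}\omega_{i'} .$$

The formulas for $f$, $\lambda$ and $P$ follow. The range of $\iota$ contains $G$ and is invariant under both $S$ and the tangent projector. It therefore contains the solution of the positive definite linear system which defines the maximizer. ∎

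### 4.2 A long valley

We choose a small absolute constant $\zeta>0$, then a constant $\gamma>0$ small enough given $\zeta$, then $n_0\ge1/\gamma$ large enough. The instance depends on a scale $\alpha>0$, an integer $m$ and a power of two $W$ such that

$$n/6000<W\le n/3000,\qquad m\le n/3000,\qquad W\le2^m\le\gamma W/\alpha. \tag{9}$$

In the rest of this section and in Appendix B:

- $\mathcal O$ hides absolute constants;
- $\mathcal O_\zeta$ hides constants depending only on $\zeta$;
- $\mathcal O^*$ hides a fixed power of $n$ and constants depending on $\zeta$ and $\gamma$.

We take $\alpha$ below a sufficiently large negative power of $n$, so that all terms $\mathcal O^*(\alpha)$ are as small as needed.

**Variables.** Split a vector of $\mathbb R^3$ into its horizontal part $\operatorname{hor}\in\mathbb R^2\simeq\mathbb C$ and its height $\operatorname{ht}\in\mathbb R$. There are three kinds of unit vectors.

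- For $0\le j<m$, *stage $j$* consists of $y_j,u_{j1},\ldots,u_{j4}$, each of weight $w_j=48\max(1,W2^{-j})$.
- The last vector $y_m$ has weight 48.
- Two vectors $y_*$ and $y_\dagger$ have weights $48\lfloor n/96\rfloor$ and $48W$. Both will remain at the pole $o=(0,0,1)$. We call all the others *moving*.

The total weight is at most $n/2+528W+240m+48\le n-3$. Also, $w_j\le48\cdot2^{m-j}$.

**Cost.** Let $z_j=\operatorname{hor}(y_j)/\zeta$ for $j<m$, and $z_m=\sqrt2\operatorname{hor}(y_m)$. We encode $z_{j+1}=z_j^2$ by affine equations. Writing $z_j=a+\mathrm ib$ and $z_{j+1}=a'+\mathrm ib'$, set

$$\chi_1=(a,\,a'-\tfrac14),\quad\chi_2=(b,\,a'+\tfrac14),\quad\chi_3=\big(\tfrac{a+b}{\sqrt2},\,b'-\tfrac14\big),\quad\chi_4=\big(\tfrac{a-b}{\sqrt2},\,b'+\tfrac14\big).$$

Then

$$\big(\|\chi_1\|^2-\|\chi_2\|^2\big)+\mathrm i\big(\|\chi_3\|^2-\|\chi_4\|^2\big)=z_j^2-z_{j+1}. \tag{10}$$

Let $\Psi_j\in\mathbb R^{10}$ collect the four vectors $\operatorname{hor}(u_{jl})-\zeta\chi_l$ and the two scalars $\operatorname{ht}(u_{j1}-u_{j2})$ and $\operatorname{ht}(u_{j3}-u_{j4})$. Since the $u_{jl}$ have unit norm, $\Psi_j=0$ implies $z_{j+1}=z_j^2$. Define the affine residual

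$$R=(h,R_0,\ldots,R_{m-1}),\qquad h=4\sqrt2\operatorname{ht}(y_m)-4,\qquad R_j=\sqrt{\gamma w_j}\,\Psi_j,$$

and the cost

$$F=\|R\|^2-2^m\alpha^3\operatorname{Im}z_0+\gamma W\alpha^2\operatorname{ht}(y_\dagger). \tag{11}$$

We make $F$ a quadratic form by multiplying the constant terms of $R$, and the last two terms of (11), by $\operatorname{ht}(y_*)$.

Adjacent stages have weights within a factor of two, $y_*$ has weight at least $n/3$, and $2^m\alpha^3\le\gamma W\alpha^2$. Applying Lemma 8 to each term of (11) gives

$$\|C_F\|_1=\mathcal O_\zeta(1),\qquad C_F\succeq-\mathcal O_\zeta(\gamma\alpha^2)I. \tag{12}$$

As long as $y_*=y_\dagger=o$, the optimality gap is at least $2\gamma W\alpha^2$, since one could flip $y_\dagger$.

**Coordinates.** The valley is the curve $v(\varphi)$ with positive heights on which $R=0$ and $z_j=\exp(\mathrm i\,2^{j-m}\varphi)$. Along it, $y_m$ has speed $1/\sqrt2$, and the vectors of stage $j$ have speed $\mathcal O(\zeta2^{j-m})$. Hence

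$$\|v'(\varphi)\|_w^2=24+\mathcal O(\zeta^2). \tag{13}$$

The moving vectors have $10m+2$ degrees of freedom, and the map $\Theta=(\arg z_m,R)$ has $10m+2$ components. At $v(\varphi)$, linearizing the unit-norm constraints and using (10) gives $2z_j\dot z_j-\dot z_{j+1}=\mathcal O_\zeta(\|\dot\Psi_j\|)$. Since $|z_j|=1$, backward induction yields

$$|\dot z_j|=\mathcal O_\zeta\Big(2^{j-m}\big(|\dot\varphi|+|\dot h|\big)+\sum_{l\ge j}2^{j-l}\|\dot\Psi_l\|\Big), \tag{14}$$

where $\dot\varphi$ is the variation of $\arg z_m$. The $\dot z_j$ and $\dot\Psi_j$ determine all remaining variations. Thus $\mathrm D\Theta$ is invertible on the valley, with inverse of norm $\mathcal O^*(1)$.

The first and second derivatives of $\Theta$ are $\mathcal O^*(1)$ nearby. By the inverse function theorem, $\Theta$ is a chart on a ball of radius $1/\mathcal O^*(1)$ around $v(\varphi)$. Its inverse is $\mathcal O^*(1)$-Lipschitz, and its image contains a ball of radius $1/\mathcal O^*(1)$ around $(\varphi,0)$.

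For $y$ in this chart, parametrize tangent vectors by $(s,e)=\mathrm D\Theta(y)[\eta]$. Then

$$\eta=s\tau+Qe,\qquad R(y+\eta)=R(y)+e,\qquad2^m\alpha^3\operatorname{Im}z_0(\eta)=\ell s+2\langle\pi,e\rangle,$$

where these identities define $\tau,Q,\ell,\pi$ as functions of $y$. The functions $\tau$ and $Q$ have size and Lipschitz constant $\mathcal O^*(1)$. For $\ell$ and $\pi$, both are $\mathcal O^*(\alpha^2)$. At $y=v(\varphi)$, using (14) for $\pi$,

$$\tau=v'(\varphi),\quad\ell=\alpha^3\cos(2^{-m}\varphi),\quad\pi_h=\mathcal O_\zeta(\alpha^3),\quad\|\pi_j\|=\mathcal O_\zeta\Big(\frac{2^{m-j}\alpha^3}{\sqrt{\gamma w_j}}\Big). \tag{15}$$

The slope in (11) shifts the equilibrium residual from $0$ to $\pi$. We measure the deviation by $d=R-\pi$.

### 4.3 One step in the valley

**Definition.** A configuration $y$ with $y_*=y_\dagger=o$ is in *state* $(\varphi,x)$ if

$$z_m/|z_m|=\exp(\mathrm i\varphi),\qquad\|y-v(\varphi)\|\le\alpha,\qquad\|d(y)+\alpha^2(x,0,\ldots,0)\|\le\zeta\alpha^2.$$

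The next lemma reduces an iteration of RTR to a scalar computation.

**Lemma 9.** *Let $y$ be in state $(\varphi,x)$ with $|\varphi|\le\zeta2^m$ and $x\in[0,1]$. Let $\mu=\xi\alpha^2$ with $10^{-3}\le\xi\le12$. Then $S+\mu I\succ0$. Let $\iota\eta$ maximize $P-\mu\|\cdot\|^2$, let $y^+$ be the retracted configuration, and set $t=\|\eta\|_w/(\sqrt{24}\,\alpha)$. Then*

$$t=\frac1{48\xi+4x}+\mathcal O(\zeta),$$

$$P(\iota\eta)=\alpha^4\big(x^2+t-2xt^2+\mathcal O(\zeta)\big),\qquad F(y)-F(y^+)=\alpha^4\big(x^2+t-t^4+\mathcal O(\zeta)\big).$$

*Furthermore, $y^+$ is in a state $(\varphi^+,t^2)$ with $|\varphi^+-\varphi|\le25\alpha$.*

The proof is in Appendix B. The new state has the same tolerance as the old one, so errors do not accumulate.

### 4.4 Proof of Theorem 6

**The instance.** Let $C$ be block diagonal, with the block $C_F$, a block $aa^\top$ where $a=(1,1,-(2-\beta))^\top$, and a zero block to reach size $n$. The number $\beta\in[11\alpha^2,12\alpha^2]$ is chosen below. The small block serves only to bring the radius down from $\Delta_0$.

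By (12), $\|C\|_1\le c_1$ for a constant $c_1$ depending only on $\zeta$. We keep the gap above $c_1\delta$ and divide $C$ by $c_1$ at the end.

Fix $W$ as in (9). Define

$$\Delta_*=4^{-k_0}\Delta_0,\qquad\alpha=\frac{\Delta_*}{0.98\sqrt{24}},\qquad m=\Big\lfloor\min\Big(\frac n{3000},\ \log_2\frac{\gamma W}\alpha\Big)\Big\rfloor,$$

where $k_0$ is the largest integer for which $\gamma W\alpha^2\ge c_1\delta$. Then $\alpha$ is within constant factors of $\sqrt{\delta/n}$. For $c'$ and $n_0$ large, $\alpha$ is as small as required, $k_0\ge0$, and (9) holds.

Initialize the first block at $\iota y$, where $\Theta(y)=(0,\pi(v(0)))$ in the chart around $v(0)$. Then $y-v(0)=\mathcal O^*(\alpha^2)$ and $d(y)=\mathcal O^*(\alpha^4)$, so $y$ is in state $(0,0)$. Initialize all other rows at $o$. We always apply $(\ast)$ with $\mu>0$, so the zero block never moves.

**The first $k_0+1$ iterations.** On the small block, initially, the cost is $\beta^2$, the gradient vanishes, and

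$$S+\beta I=aa^\top+\beta\operatorname{Diag}(0,0,3-\beta)\succeq0,$$

with kernel spanned by $(1,-1,0)^\top$. Apply $(\ast)$ with $\mu=\beta$, for any radius $\Delta\ge\Delta_*$.

On the first block, every exact step is the step $\iota\eta(\beta)$ of Lemma 9. It has $t\le0.002$, and its predicted and actual decreases are at most $\alpha^4$ in absolute value. On the small block, the step has rows $u,-u,0$ with $u\perp o$ and total norm

$$D=\big(\Delta^2-\|\eta(\beta)\|_w^2\big)^{1/2}.$$

There, the predicted decrease is $\beta D^2$, and the cost after retraction is

$$(\beta-\psi(D))^2,\qquad\psi(D)=2-\frac2{\sqrt{1+D^2/2}}=\frac{D^2}2+\mathcal O(D^4).$$

For $\Delta=\Delta_*$, the quantity $\psi(D)$ is continuous in $\beta$ and lies in $[11.5\alpha^2,11.6\alpha^2]$. We can therefore choose $\beta$ so that $\psi(D)=\beta$ at this radius.

For $\Delta\ge4\Delta_*$, monotonicity of $\psi$ gives $\psi(D)\ge15\beta$. The total cost increases, so the step is rejected. Thus $Y_{k_0}=Y_0$ and $\Delta_{k_0}=\Delta_*$.

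At iteration $k_0$, the small block gains $\beta^2\ge121\alpha^4$, against a prediction of $2\beta^2(1+\mathcal O(\alpha^2))$. Hence $1/4<\rho_{k_0}<3/4$: the step is accepted and the radius is kept. From then on, the small block has $G=0$ and $S=aa^\top\succeq0$, so it no longer moves. The first block is in a state $(\varphi,x_0)$ with $x_0\le10^{-5}$ and $|\varphi|\le25\alpha$.

**The cycle.** Write the radius as $\sqrt{24}\,\alpha T$, so that currently $T=0.98$. Suppose $|\varphi|\le\zeta2^m$ and $(x,T)$ is one of the six pairs in the table below.

In each case, $T(0.048+4x)<0.99$. By Lemma 9, $t>T$ for $\xi=10^{-3}$, while $t<T$ for $\xi=12$. By continuity, some $\xi$ gives $t=T$. By $(\ast)$, the corresponding step is the unique exact step. It lies on the boundary of the trust region, and

$$\rho=\frac{x^2+T-T^4}{x^2+T-2xT^2}+\mathcal O(\zeta).$$

For $\zeta$ small, the algorithm therefore proceeds as follows.

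| $x$ | $T$ | $\rho$, within $0.01$ | next $x$ | next $T$ |
|---|---|---|---|---|
| $x_0$ | $0.98$ | $0.06$ | $x_0$ or $0.98^2$ | $0.245$ |
| $x_0$ | $0.245$ | $0.99$ | $0.245^2$ | $0.49$ |
| $0.49^2$ | $0.245$ | $1.09$ | $0.245^2$ | $0.49$ |
| $0.98^2$ | $0.245$ | $1.11$ | $0.245^2$ | $0.49$ |
| $0.245^2$ | $0.49$ | $0.94$ | $0.49^2$ | $0.98$ |
| $0.49^2$ | $0.98$ | $0.20$ | $0.49^2$ or $0.98^2$ | $0.245$ |

The alternatives correspond to rejection or acceptance, depending on $\rho'$. In all cases, the next pair is again in the table.

Each iteration changes $\varphi$ by at most $25\alpha$, so this continues for at least $\lfloor\zeta2^m/(25\alpha)\rfloor$ iterations. Throughout, $y_*=y_\dagger=o$, and the gap is at least $2\gamma W\alpha^2>c_1\delta$. Finally,

$$\frac{2^m}\alpha\ge\frac12\min\Big(\frac{\gamma W}{\alpha^2},\ \frac{2^{n/3000}}\alpha\Big).$$

Since $W$ is of order $n$ and $\alpha^2$ is of order $\delta/n$, the claim follows. ∎

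## 5 Conclusions and perspectives

On the fully parameterized Max-Cut problem, the best exponent of $1/\delta$ in an iteration bound for RTR which is polynomial in $n$ is exactly 1. For fixed large $n$ and exact steps, it is exactly $1/2$. The general exponent 3 is thus pessimistic, but RTR does not match the guarantees of interior point methods.

The lower bound uses exact steps, the normalizing retraction and a carefully placed initial point of rank three. We made no attempt to optimize its constants. It leaves open the complexity from a random initial point, which could be smaller. It would also be interesting to know whether another radius update or another retraction improves the worst case.

## A Proof of Lemma 1 about the rank

Clearly $\nu\le\sigma$, so assume $\sigma>0$. Let $u$ be a unit vector with $Su=-\sigma u$. For a unit vector $z\in\mathbb R^p$, the tangent projection of $uz^\top$ is

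$$\eta^z=uz^\top-DY,\qquad D=\operatorname{Diag}\big(u_i(Yz)_i\big).$$

*Case 1.* Choose $z$ with $Yz=0$. Then $\|\eta^z\|=1$ and $\langle\eta^z,S\eta^z\rangle=-\sigma$.

*Case 2.* Let $y_i$ denote the rows of $Y$, and sum over an orthonormal basis of vectors $z$. We get $\sum_z\|\eta^z\|^2=p-1$ and

$$\sum_z\langle\eta^z,S\eta^z\rangle=\sum_{i,j}S_{ij}u_iu_j\big(p-2+\langle y_i,y_j\rangle^2\big)\le-(p-2)\sigma+2,$$

because the matrix with rows $u_i\,y_i\otimes y_i$ has unit norm. Hence $(p-2)\sigma\le(p-1)\nu+2$. If the gap exceeds $\delta$, then (1) gives $(p-2)\sigma\ge4$. Thus $\sigma\le2\nu(p-1)/(p-2)\le4\nu$.

*Case 3.* Choose $z$ to minimize $\|Yz\|$. If $Y$ has rank $p$, its column space contains a unit vector $w$ with $\|Sw\|\ge\kappa$, which implies $\|Yz\|\le\|G\|/\kappa$. Otherwise, $Yz=0$ and the same bound holds. Since $\|\eta^z\|\le1$ and $\|DY\|\le\|Yz\|$,

$$-\nu\le\langle\eta^z,S\eta^z\rangle=-\sigma+2\sigma\|DY\|^2+\langle DY,SDY\rangle\le-\sigma+6\|G\|^2/\kappa^2 .$$

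If no such $\kappa$ exists, compactness of $\mathcal M$ shows that $C$ is the sum of a diagonal matrix and a symmetric matrix of nullity at least $p$. Such sums have codimension at least $p(p+1)/2-n$. ∎

## B Proof of Lemma 9 about steps in the valley

Since $R=d+\pi=\mathcal O^*(\alpha^2)$, the chart gives $y-v(\varphi)=\mathcal O^*(\alpha^2)$. Therefore, at $y$,

$$\tau=v'(\varphi)+\mathcal O^*(\alpha^2),\qquad\ell=\alpha^3(1+\mathcal O(\zeta)),\qquad\pi=\pi(v(\varphi))+\mathcal O^*(\alpha^4).$$

**The multipliers.** By (9), $2^{m-j}\alpha^3\le\gamma\alpha^2w_j$. Together with (15) and the definition of a state, this gives

$$h=-\alpha^2(x+\mathcal O(\zeta)),\qquad\sqrt{\gamma w_j}\,\|R_j\|=\mathcal O_\zeta(\sqrt\gamma\,\alpha^2w_j).$$

We compute $w_i\lambda_i$ from (8), term by term.

- The term $\|R_j\|^2$ contributes $\mathcal O_\zeta(\sqrt\gamma\,\alpha^2w_j)$ for the vectors of stage $j$, for $y_{j+1}$ and for $y_*$.
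- The last two terms of (11) contribute $\mathcal O_\zeta(\gamma\alpha^2W)$ for $y_0$, $y_\dagger$ and $y_*$.
- The term $h^2$ contributes $h(h+4)$ for $y_m$ and $-4h$ for $y_*$.

The weight of $y_*$ is at least $n/3\ge1/(3\gamma)$. For $\gamma$ small enough, we obtain

$$48\lambda_m=-4\alpha^2(x+\mathcal O(\zeta)),\qquad|\lambda_i|\le\zeta\alpha^2\ \text{ for all other vectors}. \tag{16}$$

Since $x\ge0$, (12) and (16) give $S\succeq-\mathcal O(\zeta)\alpha^2I$. Hence $S+\mu I\succ0$, and all $\lambda_i$ are at most $\mu/2$.

**The step.** Tangent motions of $y_*$ and $y_\dagger$ do not affect $F(y+\eta)$. By (8), they vanish at the maximizer. For the moving vectors, (8) reads

$$P(\iota\eta)=\|d\|^2-\|d+e\|^2+\ell s+\sum_iw_i\lambda_i\|\eta_i\|^2. \tag{17}$$

Comparing the maximizer with $\eta=0$ gives

$$\|d+e\|^2+\tfrac\mu2\|\eta\|_w^2\le\|d\|^2+|\ell s| .$$

As $|s|\le\|\eta\|_w$, we get $\|\eta\|_w=\mathcal O(\alpha)$ and $e=\mathcal O(\alpha^2)$. Write $s=\alpha\hat t$. By (13),

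$$\eta=\alpha\hat t\,v'(\varphi)+\mathcal O^*(\alpha^2),\qquad t=|\hat t|+\mathcal O(\zeta^2). \tag{18}$$

Stationarity with respect to $e$ gives $d+e=\mathcal O^*(\alpha^3)$. Stationarity with respect to $s$, combined with (13), (16) and (18), gives

$$\ell=2\sum_iw_i(\mu-\lambda_i)\langle\eta_i,\tau_i\rangle=\alpha^3\,\hat t\,\big(48\xi+4x+\mathcal O(\zeta)\big)+\mathcal O^*(\alpha^4).$$

Since $0.048\le48\xi+4x\le580$, this proves the formula for $t$ and shows $0<\hat t\le21$. Substituting into (17), with $\|\eta_m\|^2=\alpha^2\hat t^2/2+\mathcal O^*(\alpha^3)$, proves the formula for $P$.

**The new state.** Normalization gives $y_i^+=y_i+\eta_i-\frac12\|\eta_i\|^2y_i+\mathcal O(\|\eta_i\|^3)$. Let $q=R(y^+)-R(y+\eta)$. By (18) and the speeds along the valley,

$$q_h=-\alpha^2\hat t^2+\mathcal O^*(\alpha^3),\qquad\|q_j\|=\mathcal O_\zeta\big(\sqrt{\gamma w_j}\,4^{j-m}\alpha^2\big)+\mathcal O^*(\alpha^3). \tag{19}$$

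Since $\sum_jw_j16^{j-m}=\mathcal O(1)$,

$$\|q+\alpha^2(t^2,0,\ldots,0)\|\le\big(\mathcal O(\zeta^2)+\mathcal O_\zeta(\sqrt\gamma)+\mathcal O^*(\alpha)\big)\alpha^2\le\tfrac12\zeta\alpha^2. \tag{20}$$

Both $R(y+\eta)=\pi+d+e$ and $\pi(y^+)$ equal $\pi+\mathcal O^*(\alpha^3)$. Hence $d(y^+)=q+\mathcal O^*(\alpha^3)$, and (20) gives the required bound on $d(y^+)$.

The new angle is $\varphi^+=\varphi+\alpha\hat t+\mathcal O(\alpha^2)$, so $|\varphi^+-\varphi|\le25\alpha$. Both $y^+$ and $v(\varphi^+)$ lie in the chart around $v(\varphi)$, and their coordinates differ by $(0,R(y^+))=\mathcal O^*(\alpha^2)$. Thus $\|y^+-v(\varphi^+)\|\le\alpha$, and $y^+$ is in state $(\varphi^+,t^2)$.

**The actual decrease.** By (8) and (17),

$$F(y)-F(y+\eta)=\|d\|^2-\|d+e\|^2+\ell s=\alpha^4\big(x^2+t+\mathcal O(\zeta)\big).$$

Moreover, with $\eta_0$ the component of the step at $y_0$,

$$F(y^+)-F(y+\eta)=\|q\|^2+2\langle R(y+\eta),q\rangle+\mathcal O_\zeta\big(2^m\alpha^3\|\eta_0\|^2\big).$$

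The first term is $\alpha^4(t^4+\mathcal O(\zeta))$ by (20). The second is $2\langle\pi,q\rangle+\mathcal O^*(\alpha^5)$. It is $\mathcal O^*(\alpha^5)$, because (15) and (19) give $\pi_hq_h=\mathcal O^*(\alpha^5)$ and

$$\|\pi_j\|\|q_j\|=\mathcal O_\zeta(2^{j-m}\alpha^5)+\mathcal O^*(\alpha^5).$$

The third term is also $\mathcal O^*(\alpha^5)$, because $\|\eta_0\|=\mathcal O(2^{-m}\alpha)+\mathcal O^*(\alpha^2)$ and $2^m\alpha^3=\mathcal O^*(\alpha^2)$. Subtracting the two identities proves the formula for $F(y)-F(y^+)$. ∎
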